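\documentclass[twocolumn]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\textsc{Proof:} }{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent\textsc{Proof of #1:} }{\hfill$\Box$\par\medskip}

\def\tr{^\top}
\def\Re{\mathbb R}
\def\dd{\mathrm d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{tr}

\title{\rule[.5ex]{\textwidth}{.5pt}
The Least Rank of a Projective Model for a \\ Monotone Linear
Complementarity Problem \rule[.8ex]{\textwidth}{.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A linear complementarity problem (LCP) is \emph{projective} of rank
  $k$ if its matrix is $M=\Phi U+\Pi_0$, where $\Phi$ has $k$ columns
  and $\Pi_0=I-\Phi\Phi^\dag$.  Interior-point iterations are cheap
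  when $k$ is small.  We ask how far the rank of a monotone LCP can be
  lowered by adding variables, if its response to changes in the
  constant term must be kept to arbitrary accuracy.  With $\Phi U$
  positive semidefinite, we determine the answer up to an additive
  constant.  If the constant term of a positive definite LCP varies
  freely, the least rank is $s$ or $s+1$, where $s$ is the rank of the
  skew part of the matrix.  If the constant term has $d$ degrees of
  freedom, the least rank in the worst case is between $2d-2$ and
  $2d+1$, about twice what linear equations need.  (It is between
  $d-1$ and $d+1$ if only $M$ has to be semidefinite.)  Symmetric
  problems need just rank one, but at an exponential price: for
  separable problems, the worst-case number of variables needed at
  rank $k$ and accuracy $\epsilon$ has exponent between $d/k-1$ and
  $\lceil d/k\rceil$ in $1/\epsilon$.
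\end{abstract}

\section{Projective models}

Fix $M\in\Re^{n\times n}$, $q\in\Re^n$, and $B\in\Re^{n\times d}$.
Each \emph{load} $u\in\Re^d$ then defines an LCP
\begin{equation}
\label{eq:lcp}
x,y\geq 0 \quad y = Mx+q-Bu \quad x\tr y=0
\end{equation}
We call $v=B\tr x$ the \emph{response} to $u$.  The LCP is
\emph{monotone} if $M$ is positive semidefinite; throughout, definite
and semidefinite matrices need not be symmetric.  If $M$ is positive
definite, the solution is unique and Lipschitz in $u$~\cite{cps}, and
the response is a monotone map $T$:
\[
(u-u')\tr(T(u)-T(u'))\geq 0
\]
For $B=I$ and $q=0$, we call $T$ the \emph{solution map} of $M$.

Gordon~\cite{gordon} calls $M$ \emph{projective} of rank $k$ if
$M=\Phi U+\Pi_0$, where $\Phi$ has $k$ independent columns and
$\Pi_0=I-\Phi\Phi^\dag$, and shows how to carry out an interior-point
iteration in $O(nk^2)$ flops.  His analysis takes $\Phi U$ to be
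positive semidefinite; in this case we will say that $M$ is
\emph{split}.\footnote{A split matrix is positive semidefinite, but
  the converse fails: take $\Phi=(1\ 0)\tr$ and $U=(1\ 1)$.  We allow
  $0\leq k\leq n$, and we put no condition on the rank of $U$,
  although it is $k$ in all of our constructions.}

This cost grows more slowly with $n$ than with $k$.  So, can we lower
the rank of a problem by giving it more variables?  Say that $(M,q,B)$
is an \emph{$\epsilon$-model} of a map $T$ if $M$ is positive
semidefinite and, for every $u\in[-1,1]^d$, the LCP~(\ref{eq:lcp}) is
solvable and all of its solutions satisfy
\[
\|B\tr x-T(u)\|\leq\epsilon
\]
Write $k^*(T)$ for the least $k$ such that $T$ has a projective
$\epsilon$-model of rank at most $k$ for every $\epsilon>0$.  Define
$r^*(T)$ in the same way for split models.  Neither definition limits
$n$ or the size of any coefficient.

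It matters that the same $B$ applies the load and reads the response.
This is what lets a model replace the original inside a larger
monotone problem: a feedback $u=u_0-Av$, with $A$ positive
semidefinite, just changes $M$ to $M+BAB\tr$.  (With an unrelated
readout matrix, rank $0$ would already give every one-hidden-layer
ReLU network.)

For linear equations $Mx=Bu$ with $M$ positive definite, the question
is easy.  We can eliminate all but $d$ variables, and then change
basis to make the symmetric part of $M$ the identity.  The result is
split with rank at most $d$, and with rank $0$ if $M$ is symmetric.
In an LCP the inequalities block both steps.  We will show:
\begin{itemize}
\item If $T$ is the solution map of a positive definite $M_0$, and
  $s=\rank(M_0-M_0\tr)$, then $s\leq r^*(T)\leq s+1$
  (Thm.~\ref{thm:skew}).
\item Every continuous monotone $T$ has $r^*(T)\leq 2d+1$ and
  $k^*(T)\leq d+1$ (Thm.~\ref{thm:upper}).  There is an LCP with
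  $2d+1$ variables whose response has $r^*\geq 2d-2$ and $k^*\geq d-1$
  (Thm.~\ref{thm:kinks}).
\item Gradient maps have $r^*\leq 1$.  But even for projection onto a
  cube, at accuracy polynomial in $1/d$, a split model of rank $r$
  needs $2^{d/r-1}-1$ variables (Thm.~\ref{thm:size}).
\end{itemize}

The closest earlier work is Gordon's Galerkin method~\cite{galerkin},
which produces a projective LCP with as many variables as the
original.  Like reduced-basis methods~\cite{hsw}, it improves its
accuracy by enlarging the basis.  Hempel et al.~\cite{hgl} represent
any continuous piecewise affine map by a linear program with twice as
many variables as the map has outputs, but their readout is unrelated
to the load.  Nonexpansive maps, which are monotone maps in other
coordinates, can be approximated by certifiably nonexpansive
networks~\cite{goujon,mfs}; there the issue is density rather than
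rank.  For linear circuits, minimizing the rank of the skew part is
the classical problem of using the fewest gyrators~\cite{oono}.

Our upper bounds adapt known representations of monotone maps, which
we credit below.  The main contribution is the three lower bounds.  We
know of no earlier lower bound on either the rank or the size of a
projective model.

\section{Two basic facts}

The first fact lets us move between projective matrices, split
matrices, and low-rank perturbations of a diagonal.

\begin{lemma}
  \label{lem:rank}
  (a) Suppose $M$ is positive definite, and $\rank(M-D)\leq k$ for a
  positive diagonal matrix $D$.  Then rescaling the variables yields a
  projective LCP of rank at most $k$ with the same response.  It is
  split if $M-D$ is positive semidefinite.

  (b) A positive semidefinite projective matrix of rank $k$ is split
  with rank at most $2k$.

  (c) If $M$ is split with rank $r$, then $\rank(M-M\tr)\leq r$.
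\end{lemma}
(The proof is in the appendix.)  In particular, $k^*\leq r^*\leq
2k^*$.

The second fact says what the responses reveal about $M$.  Given
solutions $(x_a,y_a)$ for several loads $u_a$, write $v_a=B\tr x_a$
and
\[
Z_{ab}=x_a\tr y_b-x_b\tr y_a
\]
We abbreviate differences as $u_{ab}=u_a-u_b$, and similarly for $v$
and $x$.

\begin{lemma}
  \label{lem:cross}
  If $M$ is positive semidefinite, then for all $a,b,o$:
  \begin{align}
    x_{ab}\tr Mx_{ab}+|Z_{ab}| &\leq u_{ab}\tr v_{ab}
    \label{eq:pair}\\
    x_{ao}\tr(M-M\tr)x_{bo} &= v_{ao}\tr u_{bo}-v_{bo}\tr u_{ao}
    \nonumber\\
    &\quad{}+Z_{oa}+Z_{ab}+Z_{bo}
    \label{eq:triple}
  \end{align}
\end{lemma}
\begin{proof}
  Since $Mx_{bo}=y_b-y_o+Bu_{bo}$ and $x_o\tr y_o=0$,
  \[
  x_{ao}\tr Mx_{bo}=v_{ao}\tr u_{bo}+x_a\tr y_b-x_a\tr y_o-x_o\tr y_b
  \]
  Exchanging $a$ with $b$ and subtracting gives~(\ref{eq:triple}).
  Taking $b=a$ gives~(\ref{eq:pair}) for the pair $a,o$, because
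  $x_a\tr y_o$ and $x_o\tr y_a$ are nonnegative.
\end{proof}

\section{Building a model}
\label{sec:build}

We will build a model by making it reproduce a finite list of samples
$(u_j,v_j)$, $j=1,\ldots,p$.  Sample $j$ gets its own variable, and
the solution for the load $u_j$ will be the unit vector $e_j$.
Fig.~\ref{fig:build} gives the construction.  It needs numbers $f_j$
and a skew matrix $\Omega$ such that, whenever $i\neq j$,
\begin{equation}
  \label{eq:slack}
  f_i-f_j+\Omega_{ji}-v_j\tr u_{ij}>0
\end{equation}
For $\Omega=0$, this is a strict form of Rockafellar's cyclic
monotonicity~\cite{rock}.  The term $gg\tr$ acts like a constraint
that the variables sum to $1$, as in sparsemax~\cite{sparsemax}.

\begin{figure}
\begin{flushleft}
\rule[1ex]{\columnwidth}{0.5pt}
  In: $u_j,v_j,f_j,\Omega$ satisfying~(\ref{eq:slack}); small $\eta>0$.\\
  Out: $(M,q,B)$ with response $v_j$ at each $u_j$.
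\end{flushleft}
\begin{enumerate}
  \setlength{\itemsep}{.5ex}
  \setlength{\parskip}{0pt}
\item Set $g_j\leftarrow 1/\eta+\eta f_j$.
\item Set $M\leftarrow\eta I+gg\tr+\Omega$.
\item Set row $j$ of $B$ to $v_j\tr$.
\item Set $q_j\leftarrow v_j\tr u_j-M_{jj}$.
\item Rescale by Lemma~\ref{lem:rank}(a), with $D=\eta I$.
\end{enumerate}
\rule[2ex]{\columnwidth}{0.5pt}
\vspace{-4ex}
\caption{Building a split model from samples.}
\label{fig:build}
\end{figure}

\begin{lemma}
  \label{lem:interp}
  For small enough $\eta$, Fig.~\ref{fig:build} produces a positive
  definite split LCP with $p$ variables, rank at most
  $1+\rank\Omega$, and response $v_j$ at each $u_j$.
\end{lemma}
\begin{proof}
  Before rescaling, take $u=u_i$ and $x=e_i$.  Then $B\tr x=v_i$ and
  $y_i=0$.  For $j\neq i$,
  \[
  y_j=(1+\eta^2f_j)(f_i-f_j)-\eta+\Omega_{ji}-v_j\tr u_{ij}
  \]
  which is positive for small $\eta$ by~(\ref{eq:slack}).  The matrix
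  $M-\eta I=gg\tr+\Omega$ is positive semidefinite, so
  Lemma~\ref{lem:rank}(a) gives the rest.
\end{proof}

Call the samples \emph{strictly monotone} if $u_{ij}\tr v_{ij}>0$
whenever $i\neq j$.  For such samples we can always take
\begin{equation}
  \label{eq:universal}
  \textstyle
  f_j=\frac12u_j\tr v_j\qquad
  \Omega_{ji}=\frac12(v_j\tr u_i-u_j\tr v_i)
\end{equation}
The left-hand side of~(\ref{eq:slack}) is then $\frac12u_{ij}\tr
v_{ij}$, and $\rank\Omega\leq 2d$.

If the model need not be split, we can halve this rank.  The idea is
to keep a second copy of $u$, as in Krauss's representation of
monotone maps by saddle functions~\cite{krauss}, and to tie the two
copies together with $d$ multipliers.

\begin{lemma}
  \label{lem:half}
  Any $p$ strictly monotone samples are reproduced by a positive
  definite projective LCP with $p+d$ variables and rank at most $d+1$.
\end{lemma}
\begin{proof}
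  Pick $c\in\Re^d$ so that every $\lambda_j=v_j/2+c$ is positive.  Set
  $b_j=v_j/2-c$, $f_j=u_j\tr b_j$, and $g_j=1/\eta+\eta f_j$.  Let $A$
  have columns $u_j-\eta\lambda_j$, and define
  \[
  M=\left(\begin{array}{cc}
      \eta I & A\\ -A\tr & \eta I+\eta A\tr A+gg\tr
    \end{array}\right)
  \]
  This matrix is positive definite.  Apart from $gg\tr$, it is a
  positive diagonal matrix plus the rank-$d$ matrix
  \[
  \left(\begin{array}{c} I/\eta\\ A\tr\end{array}\right)
  \left(\begin{array}{cc} -I & \eta A\end{array}\right)
  \]
  So, Lemma~\ref{lem:rank}(a) applies with $k=d+1$.

  Let $B\tr=(I\ b_1\ \cdots\ b_p)$, and let the first block of $q$ be
  zero.  For the load $u_i$, take $x=(\lambda_i,e_i)$, so that $B\tr
  x=v_i$.  The first block of $y$ is $\eta\lambda_i+Ae_i-u_i=0$.  In
  the second block, choose $q_j$ to make $y_j=0$ when $i=j$.  Then for
  $i\neq j$, as $\eta\to0$,
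  \begin{align*}
    y_j&\to-u_j\tr(\lambda_i-\lambda_j)+f_i-f_j-b_j\tr u_{ij}\\
    &=\textstyle u_{ij}\tr(b_i-b_j)=\frac12u_{ij}\tr v_{ij}>0
  \end{align*}
  So, for small $\eta$, our $x$ solves the LCP\@.
\end{proof}

Between samples, monotonicity controls the error.

\begin{lemma}
  \label{lem:grid}
  Let $0<h\leq1$.  Suppose $\|T(u)-T(u')\|_1\leq\rho$ whenever
  $u,u'\in[-3,3]^d$ and $\|u-u'\|_\infty\leq2h$.  If $\tilde T$ is
  monotone and $\|\tilde T-T\|_1\leq\rho$ on the grid $h\mathbb
  Z^d\cap[-3,3]^d$, then $\|\tilde T-T\|_1\leq4\rho$ on $[-1,1]^d$.
\end{lemma}
(The proof is in the appendix.)

\begin{theorem}
  \label{thm:upper}
  Let $T:\Re^d\to\Re^d$ be continuous and monotone.

  (a) We have $r^*(T)\leq2d+1$ and $k^*(T)\leq d+1$.

  (b) If $T$ is the gradient of a convex function, then $r^*(T)\leq1$.

  (c) If $T$ is the response of an LCP with positive definite matrix
  $M_0$, then $r^*(T)\leq1+\rank(M_0-M_0\tr)$.

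  If $T$ is Lipschitz, then in each case $O(\epsilon^{-d})$ variables
  suffice for an $\epsilon$-model.
\end{theorem}
\begin{proof}
  Let the $u_j$ be the grid points of Lemma~\ref{lem:grid}, and set
  $v_j=T(u_j)+hu_j$.  By that lemma, the error of a positive definite
  LCP that reproduces these samples tends to $0$ with $h$, and is
  $O(h)$ if $T$ is Lipschitz.

  The samples are strictly monotone, so (a) follows
  from~(\ref{eq:universal}) and Lemmas~\ref{lem:interp}
  and~\ref{lem:half}.  For (b), with $T=\nabla F$, we
  satisfy~(\ref{eq:slack}) by taking $\Omega=0$ and
  $f_j=F(u_j)+\frac h2\|u_j\|^2$.  For (c), let $(x_j,y_j)$ solve the
  given LCP at $u_j$, and take
  \begin{align*}
    f_j&=\textstyle\frac12x_j\tr M_0x_j+\frac h2\|u_j\|^2\\
    \Omega_{ji}&=\textstyle\frac12x_j\tr(M_0-M_0\tr)x_i
  \end{align*}
  Since $T(u_j)\tr u_{ij}=x_j\tr M_0x_{ij}-x_j\tr y_i$, the left-hand
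  side of~(\ref{eq:slack}) is
  \[
  \textstyle\frac12x_{ij}\tr M_0x_{ij}+x_j\tr y_i+\frac h2\|u_{ij}\|^2>0
  \]
  as required.
\end{proof}

\section{A bound from circulation}

We now show that part (c) of Thm.~\ref{thm:upper} is tight to within
$1$.  We cannot just compare Jacobians: the Jacobian of a model may
oscillate on a fine scale, and an average of low-rank skew matrices
can have full rank.  Instead we compare integrals of Pfaffians.  The
argument is a discrete version of the weak continuity of wedge
products of closed forms~\cite{rrt}, with~(\ref{eq:pair}) supplying
the bound that it needs.

\begin{lemma}
  \label{lem:stokes}
  Suppose $T$ is affine, with Jacobian $A$, on a nonempty open subset
  of $[-1,1]^d$.  For small enough $\epsilon$, every $\epsilon$-model
  of $T$ has
  \[
  \rank(M-M\tr)\geq\rank(A-A\tr)
  \]
\end{lemma}
\begin{proof}
  Let $\rank(A-A\tr)=2\ell>0$, and write $C=[0,1]^{2\ell}$.  Choose
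  $u_0$ and $E\in\Re^{d\times2\ell}$ so that $u_0+EC$ lies in the open
  set and $E\tr(A-A\tr)E$ is nonsingular.  Replace $B$ by $BE$, $q$ by
  $q-Bu_0$, and $T(u)$ by $E\tr T(u_0+Eu)$.  This leaves $M$ alone and
  multiplies the error by at most $\|E\|$.  Now $T$ is affine on $C$,
  and the constant 2-form $\omega=\dd(T\cdot\dd u)$ has a nonzero top
  power $\omega^\ell$.

  Divide $C$ into cubes of side $h$, and triangulate them all in the
  standard way.  Take a model with error at most $h$, and pick a
  solution $(x_a,y_a)$ at each vertex $u_a$.  In what follows, implied
  constants depend only on $T$ and $\ell$.  Along an edge $ab$ we have
  $v_{ab}=O(h)$, so~(\ref{eq:pair}) gives $Z_{ab}=O(h^2)$.

  Let $\mu_a$ be the piecewise linear hat function of vertex $a$, and
  set $\hat x=\sum_a\mu_ax_a$ and $\hat v=B\tr\hat x$.  On each
  simplex, with $X$ the Jacobian of $\hat x$, define a constant 2-form
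  \[
  \psi(z,z')=(Xz)\tr(M-M\tr)(Xz')
  \]
  Also define the Whitney form~\cite{whitney}
  \[
  \textstyle\alpha=\frac12\sum Z_{ab}(\mu_a\,\dd\mu_b-\mu_b\,\dd\mu_a)
  \]
  where the sum has one term for each edge.  Its integral along the
  edge from $a$ to $b$ is $Z_{ab}/2$, and $\dd\alpha$ is constant on
  each simplex.  So, on any triangle $oab$,
  \[
  \dd\alpha(u_{ao},u_{bo})=Z_{oa}+Z_{ab}+Z_{bo}
  \]
  Eq.~\ref{eq:triple} therefore says that $\psi=\dd(\hat v\cdot\dd
  u)+\dd\alpha$.  That is,
  \[
  \psi=\omega+\dd\beta\qquad\beta=\alpha+(\hat v-T)\cdot\dd u
  \]
  Since $\dd\mu_a=O(1/h)$, and since $\hat v-T$ is piecewise affine
  with vertex values $O(h)$, we have $\beta=O(h)$ and $\psi=O(1)$.

  On each simplex, $\psi$ and $\omega$ are closed, so
  \[
  \psi^\ell-\omega^\ell=
  \dd\Bigl(\beta\wedge\sum_{i=0}^{\ell-1}\psi^i\wedge\omega^{\ell-1-i}\Bigr)
  \]
  Apply Stokes' theorem and sum over simplices.  Neighboring simplices
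  give the same pullbacks of $\beta$ and $\psi$ to their common face,
  so interior faces cancel.  Only the boundary of $C$ remains, and
  \[
  \int_C\psi^\ell=\int_C\omega^\ell+O(h)
  \]
  For small $h$ the right-hand side is nonzero.  So, $\psi$ has rank
  $2\ell$ on some simplex, and $\rank(M-M\tr)\geq2\ell$.
\end{proof}

The solution map of a positive definite $M_0$ equals $M_0^{-1}u$ on
the open cone $\{M_0x\mid x>0\}$, and the skew parts of $M_0$ and
$M_0^{-1}$ have equal rank.  Combining Lemmas~\ref{lem:stokes}
and~\ref{lem:rank}(c) with Thm.~\ref{thm:upper}(c), we get:

\begin{theorem}
  \label{thm:skew}
  Let $T$ be the solution map of a positive definite matrix $M_0$, and
  let $s=\rank(M_0-M_0\tr)$.  Then $s\leq r^*(T)\leq s+1$.
\end{theorem}

\section{A bound from kinks}

The Jacobian of $T$ is $d\times d$, so Lemma~\ref{lem:stokes} can
never force a rank above $d$.  One might therefore guess that the
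rank $2d$ in~(\ref{eq:universal}) is wasteful.  But at a point where
$d$ kinks of $T$ meet, almost all of it can be needed.

To see why, note that~(\ref{eq:pair}) forces $Z_{ab}=0$ whenever
$u_{ab}\tr v_{ab}=0$.  If this holds for most pairs of samples,
then~(\ref{eq:triple}) fixes most entries of a compression of
$M-M\tr$.  We will place the remaining entries where they cannot
affect a large determinant.

\begin{theorem}
  \label{thm:kinks}
  For each $d\geq3$ there is a positive definite LCP with $2d+1$
  variables whose response $T:\Re^d\to\Re^d$ has the following
  property.  For $\epsilon=1/(40d^2)$, every $\epsilon$-model of $T$
  satisfies
  \[
  \rank(M-M\tr)\geq2d-2
  \]
  In particular, $r^*(T)\geq2d-2$ and $k^*(T)\geq d-1$.
\end{theorem}
\begin{proof}
  We use one sample $u_0=\bar v_0=0$, and a pair of \emph{twins}
  $i+$, $i-$ for each $i=1,\ldots,d$:
  \[
  u_{i\pm}=\pm e_i+e_{i+1}\qquad\bar v_{i\pm}=\pm e_i-e_{i+1}
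  \]
  Here $e_{d+1}=e_1$.  Each sample has the form $u=z+w$, $\bar v=z-w$,
  where $w$ is a cyclic shift of $|z|$.  So, for $a\neq b$,
  \begin{align}
    u_{ab}\tr\bar v_{ab}&=\|z_a-z_b\|^2-\|w_a-w_b\|^2\nonumber\\
    &=\begin{cases}4&\text{for twins}\\0&\text{otherwise}\end{cases}
    \label{eq:null}
  \end{align}
  Since $d\geq3$, the loads $u_a$ are distinct, and the samples
  $(u_a,\bar v_a+u_a/(50d^2))$ are strictly monotone.  Let $T$ be the
  response of the LCP that Lemma~\ref{lem:interp} builds from them,
  using~(\ref{eq:universal}).

  Now take any $\epsilon$-model, and pick a solution at each $u_a$.
  Since $\|u_a\|\leq\sqrt2$, the responses satisfy
  \[
  \|v_a-\bar v_a\|\leq\rho\qquad\rho=1/(18d^2)
  \]
  It is enough to bound the rank of the $2d\times2d$ matrix
  \[
  K_{ab}=x_{a0}\tr(M-M\tr)x_{b0}\qquad a,b\neq0
  \]
  By~(\ref{eq:pair}) and~(\ref{eq:null}), $|Z_{0a}|\leq2\sqrt2\rho$,
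  and $|Z_{ab}|\leq4\sqrt2\rho$ unless $a,b$ are twins.  For twins,
  $Z_{i+,i-}$ is within $4\rho$ of $4\sigma_i$ for some
  $\sigma_i\in[-1,1]$.  Let $S$ be the skew matrix with
  $S_{i+,i-}=4\sigma_i$ and zeros outside the twin positions, and set
  \[
  \bar K_{ab}=\bar v_a\tr u_b-\bar v_b\tr u_a+S_{ab}
  \]
  Replacing $v$ by $\bar v$ in~(\ref{eq:triple}) costs at most
  $4\sqrt2\rho$.  So, altogether,
  $|K_{ab}-\bar K_{ab}|\leq12\sqrt2\rho<17\rho$.

  In $\Re^{2d}$, write $P_i=(e_{i+}-e_{i-})/2$ and
  $Q_i=(e_{i+}+e_{i-})/2$.  The corresponding combinations of the
  samples $(u,\bar v)$ are $(e_i,e_i)$ and $(e_{i+1},-e_{i+1})$.  So,
  $P_i\tr\bar KP_j=Q_i\tr\bar KQ_j=0$, and
  \[
  P_i\tr\bar KQ_j=2e_i\tr e_{j+1}+2\sigma_ie_i\tr e_j
  \]
  Restricted to the vectors $P_2,\ldots,P_d,Q_1,\ldots,Q_{d-1}$, the
  form $\bar K$ therefore has the matrix
  \[
  2\left(\begin{array}{cc}0&I+N\\-(I+N)\tr&0\end{array}\right)
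  \]
  where $N$ has $\sigma_2,\ldots,\sigma_{d-1}$ just above its diagonal
  and zeros elsewhere.  Whatever the $\sigma_i$ are, $\|N\|\leq1$ and
  $N^{d-1}=0$.  So, $\|(I+N)^{-1}\|\leq d-1$, and every singular value
  of the displayed matrix is at least $2/(d-1)$.

  Each $P_i$ and $Q_i$ has $1$-norm $1$.  So, passing from $\bar K$ to
  $K$ changes each entry of the restricted matrix by less than
  $17\rho$.  The change has operator norm less than
  $34(d-1)\rho<2/(d-1)$, and the restriction of $K$ is nonsingular.
  The bounds on $r^*$ and $k^*$ follow from Lemma~\ref{lem:rank}.
\end{proof}

\section{The price in size}

For gradient maps there is no obstacle to low rank, but the models of
Sec.~\ref{sec:build} are large.  If $T$ is Lipschitz and
\emph{separable} (that is, $T_i$ depends only on $u_i$), we can trade
size for rank: divide the coordinates into $r$ groups, and model each
group with rank $1$.  The direct sum is split, with rank at most $r$
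and $O(\epsilon^{-\lceil d/r\rceil})$ variables.  We will show that
this exponent is nearly the best possible.

Counting affine pieces will not do it, since even a model of rank $0$
can have on the order of $n^d$ pieces.  Instead, we will label the
places where the response is nearly flat by sets of at most $r$
variables, and show that responses with the same label lie near an
$r$-dimensional affine subspace.

Our target is a staircase.  Fix integers $m\geq2$ and $t\geq1$, and
set $L=8md$ and $h=L^{-t}$.  Let $\mathcal A$ be the set of $m^{td}$
points
\[
a=\sum_{l=1}^tc_lL^{-l}\qquad c_l\in\{0,\ldots,m-1\}^d
\]
and let $Jh$ be the largest coordinate of any of them.  Define
\begin{equation}
  \label{eq:stair}
  T_i(u)=\sum_{j=0}^{J-1}\min\{h,\,2(u_i-jh-h/4)_+\}
\end{equation}
This map is separable, monotone, and $2$-Lipschitz.  For each
$a\in\mathcal A$, it equals $a$ on the whole cube $a+[-h/4,h/4]^d$.

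\begin{theorem}
  \label{thm:size}
  Let $\epsilon=h/(128md^4)^2$.  If~(\ref{eq:stair}) has a split
  $\epsilon$-model with $n$ variables and rank $r$, then
  \[
  (n+1)^r\geq m^{t(d-r)}
  \]
  For a projective $\epsilon$-model of rank $k$, the same inequality
  holds with $r=2k$.
\end{theorem}

The proof uses two lemmas, which we prove in the appendix.  The first
is the volume-sampling bound of Deshpande et al.~\cite{drvw}, in its
form for regression.  A set used as a subscript selects rows.

\begin{lemma}
  \label{lem:volume}
  Let $\Phi$ have $r$ columns.  For any set $S$ of rows there is a set
  $\mathcal I\subseteq S$, with $|\mathcal I|\leq r$, such that
  \[
  \|B_S-\Phi_S\Phi_{\mathcal I}^\dag B_{\mathcal I}\|_F^2\leq
  (r+1)\min_W\|B_S-\Phi_SW\|_F^2
  \]
\end{lemma}

\begin{lemma}
  \label{lem:count}
  If $\rho<1/(2r+2)$, then at most $m^r$ points of
  $\{0,\ldots,m-1\}^d$ lie within max-norm distance $\rho$ of a given
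  affine subspace of dimension at most $r$.
\end{lemma}

\begin{proofof}{Thm.~\ref{thm:size}}
  The last claim follows from the first by Lemma~\ref{lem:rank}(b).
  For the first, we may assume $r<d$.  Since $M$ is split,
  \begin{equation}
    \label{eq:split}
    \|\Pi_0z\|^2\leq z\tr Mz\quad\text{for all }z
  \end{equation}

  We start by finding points where the model is nearly flat.  The
  pairs $(u,x)$ that solve~(\ref{eq:lcp}) form a finite union of
  polyhedra.  So, we can select solutions $x(u)$ that are affine on
  each cell of a finite polyhedral partition of $[-1,1]^d$.
  By~(\ref{eq:pair}), coordinate $i$ of $v(u)=B\tr x(u)$ is
  nondecreasing in $u_i$, and it rises by at most $2\epsilon$ across
  the cube around $a\in\mathcal A$.  So, $\partial v_i/\partial u_i$
  averages at most $4\epsilon/h$ over this cube.  The cube therefore
  contains a point $u_a$ near which $x(u)$ is affine, with a Jacobian
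  $X$ that satisfies
  \[
  \trace(B\tr X)\leq\delta\qquad\delta=4d\epsilon/h
  \]

  Next we label these points.  Let $S=S(a)$ be the support of
  $x_a=x(u_a)$.  The rows of $X$ outside $S$ vanish, since
  $x(u)\geq0$.  And, $(MX-B)_S=0$, since $y_S=0$ near $u_a$.  So,
  $X\tr MX=X\tr B$, and~(\ref{eq:split}) gives
  $\|\Pi_0X\|_F^2\leq\delta$.  Since
  \[
  B_S=\Phi_SUX+(\Pi_0X)_S
  \]
  Lemma~\ref{lem:volume} provides a set $\mathcal I$ for which $\tilde
  B=B-\Phi\Phi_{\mathcal I}^\dag B_{\mathcal I}$ satisfies
  \begin{equation}
    \label{eq:label}
    \|\tilde B_{S(a)}\|_F^2\leq(r+1)\delta
  \end{equation}
  We call $\mathcal I$ the \emph{label} of $a$.  There are at most
  $(n+1)^r$ labels, and $\tilde B$ depends only on the label.

  Now consider all points of $\mathcal A$ with a given label and given
  leading digits $c_1,\ldots,c_{l-1}$.  We claim that their next digit
  $c_l$ takes at most $m^r$ values.  Write $\lambda=L^{-l}$.  Any two
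  of these points satisfy $\|a-b\|_\infty\leq m\lambda$, so $u_{ab}$
  and $v_{ab}$ both have norm at most $R=2m\lambda\sqrt d$.
  By~(\ref{eq:pair}) and~(\ref{eq:split}), $\|\Pi_0x_{ab}\|\leq R$.

  The vectors $\Phi\tr x_a$ lie in $\Re^r$.  Among them, choose the
  vertices of a simplex of largest volume in their affine hull, with
  indices $b_0,\ldots,b_{r'}$, where $r'\leq r$.  By Cramer's rule,
  for each $a$ there are weights $\theta_i\in[-1,1]$, summing to $1$,
  such that
  \[
  \xi=x_a-\sum_i\theta_ix_{b_i}\quad\text{has}\quad\Phi\tr\xi=0
  \]
  So, $\xi=\sum_i\theta_i\Pi_0(x_a-x_{b_i})$ has norm at most
  $(r+1)R$, and $B\tr\xi=\tilde B\tr\xi$.  The support of $\xi$ lies
  in a union of at most $r+2$ sets that satisfy~(\ref{eq:label}).
  Therefore,
  \begin{align*}
    \Bigl\|v_a-\sum_i\theta_iv_{b_i}\Bigr\|&=\|\tilde B\tr\xi\|\\
    &\leq(r+2)^2\sqrt\delta\,R\leq\frac{\lambda}{8d}
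  \end{align*}
  (The last step uses $r+2\leq2d$ and $\sqrt\delta\,R=\lambda/(32d^3)$.)
  That is, all of the $v_a$ lie near one affine subspace of dimension
  at most $r$.

  We also have $\|v_a-a\|\leq\epsilon\leq\lambda/(8d)$, and the digits
  after $c_l$ contribute at most $m\lambda/L=\lambda/(8d)$ to each
  coordinate of $a$.  Subtract the common leading digits and divide by
  $\lambda$: the digits $c_l$ lie within max-norm distance
  $3/(8d)<1/(2r+2)$ of an affine subspace of dimension at most $r$.
  Lemma~\ref{lem:count} now proves the claim.

  Applying the claim for $l=1,\ldots,t$, we see that at most $m^{rt}$
  points share a label.  So, $(n+1)^rm^{rt}\geq m^{td}$.
\end{proofof}

Taking $r=0$ shows that the rank $1$ in Thm.~\ref{thm:upper}(b) cannot
be lowered.  For $r\geq1$, two choices of parameters are of interest.

With $m=2$ and $t=1$, the map~(\ref{eq:stair}) is projection onto a
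cube, up to a shift and scaling of $u$, and $\epsilon=2^{-20}d^{-9}$.
We get $n+1\geq2^{d/r-1}$.  So, any projective model of this map with
polynomially many variables has rank $\Omega(d/\ln d)$.

Or, fix $d$ and $\gamma>0$, take $m$ so large that $\ln m/\ln L$ is
close to $1$, and let $t$ grow.  Then for every small $\epsilon$, some
separable $2$-Lipschitz monotone map needs
\[
n\geq(1/\epsilon)^{d/r-1-\gamma}
\]
in any split model of rank $r$.  The best exponent for such maps
therefore lies between $d/r-1$ and $\lceil d/r\rceil$.

We have not closed the additive gaps in this exponent or in the
worst-case ranks.  And, for an individual solution map, our results
place $k^*$ only between $s/2$ and $s+1$.

\appendix

\section{Proofs of Lemmas}

\begin{proofof}{Lemma~\ref{lem:rank}}
  For (a), replace $M$, $q$, $B$ by $D^{-1/2}MD^{-1/2}$, $D^{-1/2}q$,
  $D^{-1/2}B$.  The solution becomes $D^{1/2}x$, and the response is
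  unchanged.  The new matrix is $I+N$ with $\rank N\leq k$.  Let the
  columns of $\Phi$ be a basis for the range of $N$, and set
  $U=\Phi^\dag(I+N)$.  Then $\Phi U=\Phi\Phi^\dag+N$, so $\Phi
  U+\Pi_0=I+N$.  If $M-D$ is positive semidefinite, so are $N$ and
  $\Phi U$.

  For (b), $N=M-I=\Phi(U-\Phi^\dag)$ has rank at most $k$.  Let
  $\Phi'$ be a basis for the sum of the ranges of $N$ and $N\tr$, and
  let $\Pi$ be the orthogonal projection onto this sum.  Then $M=\Pi
  M\Pi+(I-\Pi)$.  The first term is positive semidefinite and has the
  form $\Phi'U'$.

  For (c), write $N=\Phi U$, and suppose $\Phi\tr z=0$.  Then $N\tr
  z=0$, so $z\tr(N+N\tr)z=0$.  By semidefiniteness $(N+N\tr)z=0$, and
  so $Nz=0$ as well.  Thus $M-M\tr=N-N\tr$ vanishes on a subspace of
  codimension $r$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:grid}}
  Fix $u\in[-1,1]^d$, and write $z=\tilde T(u)-T(u)$.  Choose a grid
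  point $u'$ with $u'_i-u_i\in[h,2h]$ where $z_i\geq0$, and
  $u'_i-u_i\in[-2h,-h]$ elsewhere.  Then
  \begin{align*}
    h\|z\|_1&\leq z\tr(u'-u)\\
    &\leq(\tilde T(u')-T(u))\tr(u'-u)\\
    &\leq2\rho\cdot2h
  \end{align*}
  where the second line holds because $\tilde T$ is monotone.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:volume}}
  Let the $r'\leq r$ columns of $\Psi$ be an orthonormal basis for the
  range of $\Phi_S$.  (If $r'=0$, take $\mathcal I$ empty.)  Give each
  $r'$-element set $\mathcal I\subseteq S$ the weight
  $(\det\Psi_{\mathcal I})^2$.  By the Cauchy--Binet formula, the
  weights sum to $1$.  For a set of positive weight,
  $\Phi_S\Phi_{\mathcal I}^\dag=\Psi\Psi_{\mathcal I}^{-1}$, since
  both sides express each row in terms of the rows in $\mathcal I$.

  Let $b$ be a column of $B_S$, and let $z=b-\Psi\Psi_{\mathcal
    I}^{-1}b_{\mathcal I}$.  Then $z_{\mathcal I}=0$.  For
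  $j\notin\mathcal I$, the entry $z_j$ is a Schur complement, so
  \[
  (\det\Psi_{\mathcal I})^2z_j^2=
  \bigl(\det(\Psi\ b)_{\mathcal I\cup\{j\}}\bigr)^2
  \]
  Sum over $\mathcal I$ and $j$.  Each set of $r'+1$ rows appears at
  most $r'+1$ times.  So, by Cauchy--Binet again, the weighted average
  of $\|z\|^2$ is at most $r'+1$ times
  \[
  \det\bigl((\Psi\ b)\tr(\Psi\ b)\bigr)=\min_w\|b-\Phi_Sw\|^2
  \]
  Now sum over the columns $b$, and take a set $\mathcal I$ that does
  no worse than the average.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:count}}
  Let the $r'\leq r$ columns of $E$ be a basis for the directions of
  the subspace.  Choose $r'$ rows of $E$ whose determinant is largest
  in absolute value.  By Cramer's rule, every row of $E$ is a
  combination of these rows with coefficients in $[-1,1]$.

  Suppose that two integer points within $\rho$ of the subspace agree
  in the chosen coordinates.  Their nearby points in the subspace then
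  differ by at most $2\rho$ in these coordinates, and hence by at most
  $2r\rho$ in every coordinate.  So, the integer points differ by at
  most $(2r+2)\rho<1$ in every coordinate, and are equal.  The chosen
  coordinates take at most $m^r$ values, which proves the bound.
\end{proofof}

\end{document}
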